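# A Tight Flatness-Distance Threshold for Memorization in Linearly Convergent Federated Training of Analytic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the **flatness distance** is the mean squared distance between the local models and their average. It was introduced to explain poor generalization under data heterogeneity. We prove that it detects memorization in analytic networks of any depth and width.

Consider $N\ge2$ clients that fit a scalar analytic target with the squared loss, full participation and full-batch local steps. They run FedAvg, or its Nesterov version with momentum at most $1-1/N$. Suppose that the run converges linearly to zero loss, with a learning rate below the inverse local sharpness. For almost every dataset and initial state, either the limit equals the target on every input, or the ratio of the flatness distance to the squared average update has limit superior at least $N-1$. This threshold is tight. In the second case, FedAvg also contracts more slowly than $1-1/N$ per round, however many local steps it takes.

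We also prove a finite-time bound for FedAvg from a randomly perturbed warm start. It covers smooth models with nonsingular local Gram matrices and arbitrary label noise. Its constant is exponential in the ratio of parameters to samples.

**Keywords:** Federated Learning, Flatness Distance, Generalization Ability

## 1 Introduction

Federated learning trains one model on data that stay with $N$ clients [1]. An overparameterized model can fit all of these data by learning the target or by memorizing the samples. The server would like to know which is happening, but it sees only the clients' updates.

Many methods use flatness as a guide. FedSAM [2, 3] runs sharpness-aware minimization on each client, and later methods aim at the flatness of the global loss [4, 5]. Liu et al. [6] observed that clients may find flat regions that lie far apart. They measured this by the **flatness distance**, found experimentally that it rises as test accuracy falls, and designed FedNSAM to reduce it. Their theory does not connect this distance to test error. This leaves open the question behind the method: *does a small flatness distance imply that the global model generalizes?*

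There are two obstacles. First, the flatness distance tends to zero whenever training converges to zero loss, whatever the test error. Second, flatness itself is unreliable, since some networks have flattest minima that do not generalize [7].

We address both by dividing the flatness distance by the squared length of the average update. The reason this works is as follows. A typical limit that differs from the target spends a separate degree of freedom on every sample. Each client then owns a direction that is sharp for it and flat for all the others. A randomly started run is eventually dominated by its slowest mode, and on that mode the clients' updates cannot be positively correlated.

**Contributions.** All results concern the squared loss, full participation and full-batch local steps.

**•** We prove a dichotomy for almost every linearly convergent run on an analytic network with an analytic target, under the learning-rate and momentum conditions of Section 5. The limit either equals the target or has inconsistent local flatness. For scalar outputs, the second case forces the ratio to have limit superior at least $N-1$. No bound on depth, width or weight norm is needed (Theorem 1).

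**•** We prove a finite-time bound for FedAvg that needs neither analyticity nor noiseless labels. It assumes a randomly perturbed warm start, bounded iterates and nonsingular local Gram matrices. Its threshold approaches $N-1$ as the number of local steps grows (Theorem 2).

**•** We show that the threshold is tight. We also show that the ratio stays bounded near regular exact solutions, even when parameters far outnumber samples (Theorem 3 and Section 6).

## 2 Related work

**• Flatness and Consistency in FL:** FedSAM and FedSMOO have margin bounds that depend on weight norms [2, 4]. Sun, Shen and Tao [8] relate model divergence to generalization through uniform stability, with a small learning rate and a bound that grows with training time. A recent overview is [9]. In centralized training, flatness provably gives generalization for low-rank recovery and for certain two-layer networks [10, 11], and it provably fails for other architectures [7].

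**• Agreement between Gradients:** Up to an affine change, our ratio is the gradient diversity of Yin et al. [12], applied to client updates. FedExP uses it to choose a server step [13]. The idea that agreement between gradients signals generalization, with orthogonality as the reference level, appears in the coherent-gradients hypothesis [14]. A related early-stopping rule is given in [15]. To our knowledge, no theorem of this kind was known for general overparameterized networks.

**• Geometry and Volume Arguments:** Our dimension count is related to those of Sontag [16] and Cooper [17]. Local recovery with fewer samples than parameters is studied in [18], and the convergence claim of Theorem 3(a) is of that type. Lemma 3 is a form of the Bowen–Ruelle volume lemma [19]. We pull back null sets as in [20]. Clerico et al. [21] use volume contraction to obtain PAC-Bayes bounds for gradient descent, and Theorem 2 builds on that idea. Our additional ingredient is that the contraction relevant to one round is controlled by the sample size of a single client.

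## 3 Rethinking Flatness Distance in FL

### 3.1 FL Problem Setup

Client $i\in[N]$ holds $b$ samples $(x_{ij},y_{ij})$, and $n=Nb$. Throughout, $N\ge2$. The model $f(\theta,x)$ has parameters $\theta\in\mathbb R^p$, and the losses are
$$
F_i(\theta)=\frac1{2b}\sum_{j=1}^b\|f(\theta,x_{ij})-y_{ij}\|^2,\qquad F=\frac1N\sum_{i=1}^NF_i .
$$
Let $e_i(\theta)$ be the residual vector of client $i$ and $J_i(\theta)$ its Jacobian. Stacking the clients gives $e$ and $J$. Put $H_i=J_i^\top J_i/b$. At zero loss, $H_i=\nabla^2F_i$.

### 3.2 Local Updates with Nesterov Extrapolation

Let $\Delta_i(u)$ be the displacement produced by $K\ge1$ gradient steps on $F_i$, with learning rate $\eta$, starting from $u$. One round is
$$
\begin{aligned}
&\Delta_i^t=\Delta_i(\theta^t+\nu m^t),\qquad \Delta^t=\frac1N\sum_i\Delta_i^t,\\
&m^{t+1}=\lambda m^t+\Delta^t,\qquad \theta^{t+1}=\theta^t+m^{t+1}.
\end{aligned}\tag{1}
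$$
The choice $\lambda=\nu=0$ is FedAvg, whose *state* is $\theta$. For $0<\nu\le\lambda$, (1) is FedNSAM with the relative perturbation radius $\rho_t=(\lambda-\nu)\|m^t\|$, and its state is $(\theta,m)$. The case $\nu=\lambda$ is pure Nesterov extrapolation.

### 3.3 Relative Flatness Distance

**Definition 1 (Flatness ratio).** The flatness distance of [6], evaluated on the run, and the flatness ratio are
$$
\Delta_{\mathcal D}^t=\frac1N\sum_i\|\Delta_i^t-\Delta^t\|^2,\qquad R_t=\frac{\Delta_{\mathcal D}^t}{\|\Delta^t\|^2},
$$
with the convention $0/0=0$.

We have $\frac1N\sum_i\|\Delta_i^t\|^2=\Delta_{\mathcal D}^t+\|\Delta^t\|^2$. Hence, unless all updates vanish,
$$
R_t<N-1\quad\Longleftrightarrow\quad\sum_{i\ne l}\langle\Delta_i^t,\Delta_l^t\rangle>0 .
$$

## 4 Proposed Criterion

### 4.1 The Consistency Test

1. Train with any method, including stochastic FedSAM or FedNSAM with partial participation.
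2. Add to the state a small independent random perturbation that has a density.
3. Continue with (1) and compare $R_t$ with $N-1$.

Besides the average update, the server needs only the scalar $\sum_i\|\Delta_i^t\|^2$. It needs no held-out data.

### 4.2 Discussion

**• Comparison with FedNSAM:** Liu et al. bound $\Delta_{\mathcal D}$ from above and argue that momentum aligns the clients. Our lower bound at memorizing limits is the same with and without momentum. Under the assumptions of Theorem 1, momentum can hold the ratio a fixed amount below $N-1$ only by leading the run to an exact solution.

**• Comparison with sharpness measures:** Section 6 gives an exact minimum and an arbitrarily bad minimum with identical local Hessians. No function of these Hessians separates the two. Our test avoids this obstacle because it observes a randomly started run, which almost never converges linearly to such a degenerate point.

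## 5 Theoretical Analysis

**Assumption 1** *(Analytic model).* The input domain $\mathcal X\subset\mathbb R^d$ is open and connected. The model $f$ on $\mathbb R^p\times\mathcal X$ and the target $f^\star$ on $\mathcal X$ are real analytic, and $y_{ij}=f^\star(x_{ij})$.

This covers networks built from affine maps, products, tanh, GELU, softmax attention and normalization layers with a positive offset. It excludes ReLU.

**Assumption 2** *(Momentum).* Either $\lambda=\nu=0$, or $0<\nu\le\lambda\le1-1/N$.

A point $z$ is **admissible** if $F(z)=0$ and $\eta\|H_i(z)\|<1$ for all $i$. A zero-loss point is **exact** if $f(z,\cdot)\equiv f^\star$, and **memorizing** otherwise. A run **converges linearly** to $z$ if its rate $\limsup_t\|\theta^t-z\|^{1/t}$ is less than $1$.

Let $s(\mu)$ be the largest modulus of a root of
$$
\chi_\mu(\zeta)=(\zeta-1)(\zeta-\lambda)+\mu\big((1+\nu)\zeta-\nu\big).\tag{2}
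$$
For FedAvg, $s(\mu)=1-\mu$.

### 5.1 Flatness Distance Analysis

**Theorem 1 (Exact or inconsistent).** *Let Assumptions 1 and 2 hold. For Lebesgue-almost every dataset in $\mathcal X^n$, the following holds for Lebesgue-almost every initial state. If the run converges linearly to an admissible memorizing point $z$, then:*

*(i) Every client $i$ has a direction $v$ with $H_i(z)v\ne0$ and $H_l(z)v=0$ for all $l\ne i$.*

*(ii) The rate is greater than $s(1/N)$. For FedAvg, it is greater than $1-1/N$.*

*(iii) For scalar outputs,*
$$
\limsup_{t\to\infty}R_t\ge N-1 .
$$
*For vector outputs, $\limsup_tR_t\ge cN-1$. Here $c=1-(1-\eta h)^K$, and $h$ is the smallest nonzero eigenvalue among the $H_i(z)$. For FedAvg, the sequence $R_t$ converges in both cases.*

In particular, suppose that such a typical run has scalar outputs and converges linearly to an admissible point. If $\limsup_tR_t<N-1$, **its limit is correct on every input**.

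The clients' input distributions may be arbitrary densities, even with disjoint supports. The initial state may depend on the data, provided that it has a conditional density. With momentum, this condition includes $m^0$.

The theorem also applies to labels that have a conditional density. Regard $(x,y)$ as the input, $f(\theta,x)-y$ as the model and $0$ as the target. No point is then exact, so (i)–(iii) hold for almost every run that interpolates the noisy labels with linear convergence to an admissible point.

For FedAvg with scalar outputs, linear convergence can be deduced. By Lemma 5, it holds whenever the run converges to an admissible point at which every $J_iJ_i^\top$ is nonsingular, and $\limsup_tR_t<\infty$.

### 5.2 Finite-Time Generalization

The next result replaces Assumption 1 by the following.

**Assumption 3** *(Smooth model and warm start).* Outputs are scalar. The samples are independent, and those of client $i$ have an arbitrary law $\mathcal D_i$. For some $D\ge1$, all $\|\theta\|\le D+1$ and all inputs in the supports, the first three derivatives of $f$ in $\theta$ have operator norm at most $L$, and $\eta L^2<1$. FedAvg starts at $\theta^0=\tilde\theta+\sigma\xi$. Here $\tilde\theta$ may depend arbitrarily on the data, $\sigma>0$ is fixed, and $\xi$ is independent and uniform on the unit ball.

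We measure test performance at tolerance $u$ by
$$
\pi(\theta,u)=\prod_{i=1}^N\Pr_{(x,y)\sim\mathcal D_i}\big(|f(\theta,x)-y|\le u\big)^{1/N}.
$$

**Theorem 2 (Finite time and arbitrary labels).** *Let Assumption 3 hold. Fix $R\ge0$ and $0<h\le L^2$, and put*
$$
c=1-(1-\eta h)^K,\qquad q=1-\frac c{1+R},\qquad \alpha=\frac{1+R}{cN}.
$$
*There are $\varepsilon_\star,C>0$, depending only on $L,\eta,K,N,b,h,R$, such that for every $T$ and $\delta\in(0,1)$ the following implication holds with probability at least $1-\delta$. Suppose that $\|e(\theta^0)\|\le\varepsilon_\star$ and that, for all $t\le T$ and all $i$,*
$$
\|\theta^t\|\le D,\qquad J_i(\theta^t)J_i(\theta^t)^\top/b\succeq hI,\qquad R_t\le R .
$$
*Then $\|e(\theta^T)\|\le q^T$ and*
$$
\pi(\theta^T,2q^T)\ \ge\ \delta^{1/n}\Big(\frac{\sigma}{CD}\Big)^{p/n}q^{\alpha T}.\tag{3}
$$

A model whose test residuals have densities bounded by a constant has $\pi(\theta,2q^T)=O(q^T)$. When $\alpha<1$, that is, when $R<cN-1$, (3) excludes such models for large $T$. An anti-concentration inequality turns this into an error bound.

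**Corollary 1.** *In Theorem 2, suppose that on each client $f(\theta,x)-y$ is, for every $\theta$, a polynomial of degree at most $k$ in a log-concave random vector. Let $\mathrm{Err}(\theta)$ be the geometric mean of the clients' root mean squared test errors. Then (3) implies*
$$
\mathrm{Err}(\theta^T)\le C_k\,\delta^{-k/n}\Big(\frac{CD}{\sigma}\Big)^{kp/n}q^{(1-k\alpha)T},
$$
*where $C_k$ depends only on $k$.*

The case $k=1$ includes deep linear networks and matrix or tensor factorizations, with linear targets, bounded log-concave inputs and independent log-concave label noise. For these models, the bound decreases geometrically for as long as the hypotheses hold with $R<cN-1$.

### 5.3 Tightness and a Converse

In this subsection, outputs are scalar. Define
$$
M_i=I-(I-\eta H_i)^K,\qquad M=\frac1N\sum_iM_i .
$$
For an exact point $z_0$, let $V=\operatorname{span}\{\nabla_\theta f(z_0,x):x\in\mathcal X\}$, and assume that $V\ne0$. Call $z_0$ **regular** if it lies on a smooth manifold of exact points whose codimension is $\dim V$.

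**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Let $z_0$ be regular and admissible, with $M(z_0)\succ\mu_0I$ on $V$ for some $\mu_0>0$. Every run that starts close enough to $z_0$, with small enough momentum, converges linearly to an exact point and has $R_t\le1/\mu_0-1$ for all $t$.*

*(b) Fix a regular $z_0$ that is almost surely admissible, and let the clients' datasets be independent and have densities. Then $\mu_\star=\lambda_{\min}(\mathbb EM(z_0)|_V)$ is positive. Part (a) applies with $\mu_0=\mu_\star/2$ with probability at least $1-(\dim V)e^{-N\mu_\star/8}$.*

*(c) Fix $N,b,K$, $\eta<b$ and $\varepsilon>0$. Consider noiseless linear regression with independent inputs $\mathcal N(0,I_d/d)$. With probability tending to one as $d\to\infty$, almost every FedAvg run converges linearly to an admissible memorizing point and has $|R_t-(N-1)|\le\varepsilon$ for all $t$. Its rate is within $\varepsilon$ of $1-\big(1-(1-\eta/b)^K\big)/N$.*

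Part (c) shows that $N-1$ cannot be increased in Theorem 1. Letting $K\to\infty$ shows the same for $1-1/N$.

## 6 Examples

Let $\mathcal X=(-1,1)^d$ and $\eta(d+1)<1$. Take linearly independent analytic features $\psi_1=1,\psi_2,\dots,\psi_P$, and set
$$
f((w,a,u),x)=\langle w,x\rangle+a\langle u,\psi(x)\rangle^2,\qquad f^\star(x)=\langle w^\star,x\rangle .
$$

**The test can pass when $p\gg n$.** At $z_0=(w^\star,0,(1,0,\dots,0))$, the gradient of $f$ is $(x,1,0)$. The exact manifold $\{w=w^\star,\ a=0\}$ has codimension $d+1=\dim V$, so $z_0$ is regular.

Suppose that the clients sample independently from a fixed finite list of densities. Then $\mu_\star$ is bounded below independently of $N$ and $P$. By Theorem 3, with probability tending to one as $N$ grows, runs near $z_0$ have $R_t\le2/\mu_\star<N-1$. This holds however large $P$ is.

**Hessians cannot replace the test.** Let $P>n$, and choose $u\ne0$ orthogonal to every $\psi(x_{ij})$. The point $z_1=(w^\star,a,u)$ has zero training loss, and its test error is unbounded as $a\to\infty$. Its sample gradients are $(x_{ij},0,0)$, the same as those of the exact point $(w^\star,0,0)$. The two points therefore have identical local and global Hessians. By trace and by top eigenvalue, $z_1$ is also at least as flat as $z_0$.

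## 7 Conclusion

For analytic networks with scalar outputs, the relative flatness distance has a tight threshold at $N-1$. Under our learning-rate and momentum conditions, almost every run that converges linearly to zero loss while staying a fixed amount below this threshold has learned the target exactly. This gives a precise sense in which consistency of local and global flatness implies generalization.

Theorem 1 separates zero test error from nonzero test error, but does not measure the latter. Theorem 2 is quantitative, but its constant is large when $p/n$ is large. We do not treat ReLU networks, or a final phase with mini-batches, client sampling or a fixed positive perturbation radius. We report no experiments.

## Appendix A: Basic Identities

Let $\Psi$ be the map that (1) applies to the state. We identify a zero-loss point $z$ with the fixed state $(z,0)$.

Wherever $\eta\|H_i\|<1$, define
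$$
W_i=\frac\eta b\sum_{k=0}^{K-1}\Big(I-\frac\eta bJ_iJ_i^\top\Big)^k,\qquad B_i=J_i^\top W_i^{1/2},\qquad B=[B_1,\dots,B_N].
$$
Then $\frac\eta bI\preceq W_i\preceq\frac{\eta K}bI$. Summing the geometric series gives
$$
B_iB_i^\top=M_i,\qquad B_i^\top B_i=I-\Big(I-\frac\eta bJ_iJ_i^\top\Big)^K,\qquad BB^\top=NM.\tag{4}
$$
In particular, $0\preceq M_i\prec I$, $\ker M_i=\ker J_i$ and $\ker M=\ker J$. For scalar outputs, $M_i$ has rank at most $b$, so
$$
\operatorname{tr}M\le b\qquad\text{for every }K.\tag{5}
$$

Near an admissible point $z$, the chain rule gives
$$
\Delta_i(z+w)=-M_i(z)w+O(\|w\|^2).\tag{6}
$$

## Appendix B: Main Lemmas

**Lemma 1 (Spectrum of a round).** *Under Assumption 2, $s$ is strictly decreasing on $[0,1)$, with $s(0)=1$ and $s(1/N)\ge\lambda$. Let $z$ be admissible and $r=\operatorname{rank}J(z)$. Then $A=D\Psi(z)$ is invertible and splits into blocks along the eigenspaces of $M(z)$. The block of an eigenvalue $\mu>0$ has spectral radius $s(\mu)$. The block of $\ker M(z)$ has the semisimple eigenvalue $1$ with multiplicity $p-r$, and its only other possible eigenvalue is $\lambda$.*

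*Proof.* For FedAvg, $A=I-M$ and the claims are immediate. With momentum, (6) shows that the block of $\mu$ is
$$
\begin{pmatrix}1-\mu&\lambda-\mu\nu\\-\mu&\lambda-\mu\nu\end{pmatrix}.
$$
Its characteristic polynomial is (2), and its determinant is $\lambda-\mu\nu>0$. For $\mu=0$, the roots are $1$ and $\lambda$.

Let $0<\mu<1$. Formula (2) gives $\chi_\mu>0$ on $[1,\infty)$. The identity
$$
\chi_\mu(\zeta)=(1-\mu)(\zeta-1)(\zeta-\lambda)+\mu\big(\zeta^2+(\lambda-\nu)(1-\zeta)\big)
$$
gives $\chi_\mu>0$ on $(-\infty,\lambda]$. Thus real roots lie in $(\lambda,1)$, where $\chi_\mu$ increases strictly with $\mu$.

The larger real root therefore decreases strictly until the roots become complex. After that, their modulus is $\sqrt{\lambda-\mu\nu}$, which also decreases strictly. As $s$ is continuous, it is strictly decreasing. Finally, $\lambda-\nu/N\ge\lambda(1-1/N)\ge\lambda^2$, so $s(1/N)\ge\lambda$ whether the roots are real or complex. ∎

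**Lemma 2 (Generic data).** *Let Assumption 1 hold, and let $J_{-j}$ be $J$ with the rows of sample $j\in[n]$ deleted. For almost every dataset, every $j$ and every $r$, the memorizing points with $\operatorname{rank}J_{-j}=r$ lie in a countable union of smooth manifolds of dimension $p-r-1$. A manifold of negative dimension is empty.*

*Proof.* Let $z$ be such a point. Choose $r$ scalar residuals, belonging to samples other than $j$, whose $\theta$-gradients at $z$ are independent.

Some output coordinate $\phi$ of $f-f^\star$ satisfies $\phi(z,\cdot)\not\equiv0$. This function vanishes at $x_j$, and by analyticity it does so to finite order. Hence there is a multi-index $\gamma$ with
$$
\partial_x^\gamma\phi(z,x_j)=0,\qquad\nabla_x\partial_x^\gamma\phi(z,x_j)\ne0 .
$$

There are countably many choices of $j$, $r$, the residuals, $\phi$ and $\gamma$. Fix one. Consider the points of $\mathbb R^p\times\mathcal X^n$ at which the $r$ residuals vanish with independent $\theta$-gradients and the two displayed conditions hold.

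The $r$ residuals do not involve $x_j$, so the $r+1$ equations have independent differentials. They define a smooth manifold of codimension $r+1$. By Sard's theorem, almost every dataset is a regular value of its projection to $\mathcal X^n$. The fiber over such a dataset is empty or a manifold of dimension $p-r-1$. ∎

**Lemma 3 (Volume of fast orbits).** *Let $0<q<1$. Let $A=A_U\oplus A_S$ act on an orthogonal sum $U\oplus S$, with $\|A_U^{-1}\|\le1/q$ and $\|A_S\|\le q$. Let $\mathcal B_t$ be the closed ball of radius $aq^t$ around a point $o$. Suppose that $\Psi$ is $C^1$ near these balls and that $\|D\Psi-A\|\le\kappa q^t$ on $\mathcal B_t$ for $t\le T$, where $\kappa\le q(1-q)/4$. Then*
$$
\operatorname{vol}\{\omega:\Psi^t(\omega)\in\mathcal B_t\text{ for }0\le t\le T\}\le\operatorname{vol}\big(\mathrm{Ball}(3a)\big)\Big(\frac{q^{\dim U}}{|\det A_U|}\Big)^T .
$$

*Proof.* The claim is trivial if $U=0$. Otherwise, call the set $E$ and fix a slice of $E$ parallel to $U$.

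Let $w_t=(u_t,v_t)\in U\oplus S$ be either the difference of two distinct orbits starting in the slice, or the image under $D\Psi^t$ of a nonzero vector of $U$ at a point of the slice. The balls are convex, so in both cases
$$
w_{t+1}=(A+E_t)w_t,\qquad\|E_t\|\le\kappa q^t,\qquad v_0=0 .
$$

Put $\tau_t=2\kappa q^{t-1}$, so that $\sum_t\tau_t\le1/2$. Define $c_t$ by $1+c_t=\prod_{k<t}(1-\tau_k)^{-1}$, and note that $c_t\le1$. If $\|v_t\|\le c_t\|u_t\|$, then $\|w_t\|\le2\|u_t\|$, and
$$
\|u_{t+1}\|\ge q(1-\tau_t)\|u_t\|,\qquad\|v_{t+1}\|\le q(c_t+\tau_t)\|u_t\|\le c_{t+1}\|u_{t+1}\| .
$$
By induction, $u_T\ne0$. Hence $P_U\Psi^T$ is injective on the slice, where $P_U$ is the projection onto $U$.

For tangent vectors, $v_t$ is a linear function of $u_t$ of norm at most one. Thus $u_{t+1}=(A_U+E_t')u_t$ with $\|A_U^{-1}E_t'\|\le\tau_t$. The Jacobian determinant of $P_U\Psi^T$ along the slice is therefore at least $2^{-\dim U}|\det A_U|^T$ in absolute value.

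The image of the slice lies in a ball of radius $aq^T$ in $U$. By the area formula, the slice has volume at most
$$
\operatorname{vol}(\mathrm{Ball}_U(2a))\,\big(q^{\dim U}/|\det A_U|\big)^T .
$$
Integrate over the slices, and use $\mathrm{Ball}_U(2a)\times\mathrm{Ball}_S(a)\subset\mathrm{Ball}(3a)$. ∎

For a state $o$, put
$$
\Lambda_q(o)=\prod_\zeta\frac q{\max\{q,|\zeta|\}},
$$
where $\zeta$ runs over the eigenvalues of $D\Psi(o)$ with multiplicity. This is continuous in $(q,o)$.

**Lemma 4 (Limits of typical orbits).** *Let $\Psi$ be an analytic self-map of Euclidean space with $\det D\Psi\not\equiv0$, and let $Y$ be a smooth submanifold of dimension $\ell$. For almost every initial state, if the orbit converges to $z\in Y$ with rate $\varsigma<1$, then*
$$
\Lambda_q(z)\ge q^\ell\qquad\text{for all }q\in(\varsigma,1).
$$

*Proof.* Fix a rational $q\in(0,1)$. Call $z_0\in Y$ *exceptional* if $\Lambda_q(z_0)<q^\ell$ and no eigenvalue of $D\Psi(z_0)$ has modulus $q$.

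In suitable linear coordinates, $D\Psi(z_0)$ has the block form of Lemma 3 with strict inequalities. The spectral projections vary continuously. Thus $z_0$ has a neighborhood $\mathcal O$ in $Y$ with three properties:

- Every $D\Psi(o)$ with $o\in\mathcal O$ has this block form, in coordinates of uniformly bounded distortion.
- On $\mathcal O$, we have $\Lambda_q\le\Lambda$ for some $\Lambda<q^\ell$.
- For small $\epsilon$, the set $\mathcal O$ is covered by $O(\epsilon^{-\ell})$ balls of radius $\epsilon$ centered in $\mathcal O$.

Let $E$ be the set of states $\omega$ for which some $z\in\mathcal O$ satisfies $\|\Psi^t(\omega)-z\|\le aq^t$ for all $t\ge0$. Cover $\mathcal O$ with $\epsilon=aq^T$. Every $\omega\in E$ then has a center $o$ with $\|\Psi^t(\omega)-o\|\le2aq^t$ for $t\le T$.

Since $D\Psi$ is locally Lipschitz, Lemma 3 applies with $A=D\Psi(o)$ once $a$ is small, independently of $T$. The outer measure of $E$ is therefore $O(q^{-\ell T}\Lambda^T)$ for every $T$. Hence $E$ is null.

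The analytic function $\det D\Psi$ vanishes only on a null set, and elsewhere $\Psi$ is a local diffeomorphism. Preimages of null sets are therefore null. Every orbit that converges to a point of $\mathcal O$ with rate below $q$ eventually enters $E$, so these orbits start in a null set.

Cover the exceptional points by countably many such neighborhoods, and take the union over rational $q$. Outside the resulting null set, the inequality holds for all but finitely many rational $q\in(\varsigma,1)$. Continuity in $q$ completes the proof. ∎

**Lemma 5 (Consistency forces decay).** *Consider FedAvg with scalar outputs, and let $c,q$ be as in Theorem 2. Suppose that, for all $t\le T$, we have $R_t\le R$ and $hI\preceq J_iJ_i^\top/b\prec I/\eta$ at $\theta^t$. Suppose also that the first three $\theta$-derivatives of $f$ at the training inputs are bounded by $L$ within distance one of $\theta^t$. If $\|e(\theta^0)\|$ is below a constant depending only on $L,\eta,K,N,b,h,R$, then*
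$$
\|e(\theta^t)\|\le2\sqrt K\,q^t\|e(\theta^0)\|\qquad(t\le T).
$$

*Proof.* Put $g_i=W_i^{1/2}e_i$, and let $g$ be the stacked vector. Fix a round $t<T$. We may assume that $g\ne0$, since otherwise the run is stationary. Put $\Gamma=B^\top B/N$. By (4), $0\preceq\Gamma\preceq I$.

The local iterates move by $O(\|g\|)$. Expanding the $K$ local steps gives
$$
\Delta_i^t=-B_ig_i+O(\|g\|^2).
$$
The matrices $W_i^{1/2}$ and $B_i$ change by $O(\|g\|)$ during the round. With $\hat g=(I-\Gamma)g$, we obtain
$$
g^{t+1}=\hat g+O(\|g\|^2),\qquad\Delta_i^{t+1}=-B_i\hat g_i+O(\|g\|^2).
$$

By (4), $B_i^\top B_i\succeq cI$. The condition $R_{t+1}\le R$ therefore gives
$$
c\|\hat g\|^2\le(1+R)\,\hat g^\top\Gamma\hat g+O(\|g\|^3).
$$
Equivalently,
$$
g^\top(I-\Gamma)^3g\le q\|\hat g\|^2+O(\|g\|^3).
$$
By Jensen's inequality in an eigenbasis of $\Gamma$, the left side is at least $\|\hat g\|^3/\|g\|$. Thus $x=\|\hat g\|/\|g\|$ satisfies $x^3\le qx^2+O(\|g\|)$. Since $q>0$, this implies $x\le q+O(\|g\|)$.

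We have shown that $\|g^{t+1}\|\le(q+C\|g^t\|)\|g^t\|$. If $2C\|g^0\|\le q(1-q)\log2$, induction gives
$$
\|g^t\|\le q^t\|g^0\|\prod_{k<t}\big(1+2Cq^{k-1}\|g^0\|\big)\le2q^t\|g^0\|.
$$
The bounds on $W_i$ convert this into the claim. ∎

## Appendix C: Theoretical Results

### Proof of Theorem 1

Fix a dataset for which Lemma 2 holds. If no admissible point exists, there is nothing to prove. Otherwise, Lemma 1 gives $\det D\Psi\not\equiv0$.

The zero-loss points with $\operatorname{rank}J=r$ lie in finitely many manifolds of dimension $p-r$, each defined by $r$ residuals with independent gradients. Apply Lemma 4 to all of these manifolds and to all those of Lemma 2, and discard the resulting null set of initial states.

Consider a remaining run that converges to an admissible memorizing point $z$ with rate $\varsigma<1$. Since $m^t=\theta^t-\theta^{t-1}$, the state has the same rate. Let $r=\operatorname{rank}J(z)$. By Lemma 1, for $q\in(\varsigma,1)$,
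$$
\Lambda_q(z)=q^{p-r}\prod_{q<|\zeta|<1}\frac q{|\zeta|}.\tag{7}
$$

**Step 1: every sample has a private direction.** Suppose that $\operatorname{rank}J_{-j}(z)=r$. Lemmas 2 and 4 then give $\Lambda_q(z)\ge q^{p-r-1}$, contradicting (7). So deleting any sample lowers the rank. In other words, for every $j$ there is a $v$ with $J_{-j}v=0$ and $Jv\ne0$. This proves (i).

We may take $v\perp\ker J$. Let $i$ be the client holding sample $j$, and let $\mu$ be the smallest positive eigenvalue of $M$. Then
$$
\mu\|v\|^2\le v^\top Mv=\frac1Nv^\top M_iv<\frac{\|v\|^2}N .
$$
Hence $\mu<1/N$. By Lemma 1, $s(\mu)>s(1/N)\ge\lambda$. Moreover, $s(\mu)$ is the largest eigenvalue modulus of $A=D\Psi(z)$ below $1$, and it occurs only in the block of $V_\mu=\ker(M-\mu I)$.

**Step 2: the slowest mode dominates.** Lemma 4 with $\ell=p-r$ shows that the product in (7) is empty for every $q\in(\varsigma,1)$. Hence $\varsigma\ge s(\mu)$, which proves (ii).

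Choose $\beta<\varsigma$ larger than $\varsigma^2$, larger than $\lambda$, and larger than every eigenvalue modulus below $\varsigma$. The difference $w_t$ between the state and its limit satisfies
$$
w_{t+1}=Aw_t+\epsilon_t,\qquad\|\epsilon_t\|=O(\|w_t\|^2)=O(\beta^t).
$$
Let $\Pi$ be the spectral projection of $A$ for the moduli above $\beta$. Summing this recursion gives $(I-\Pi)w_t=O(\beta^t)$. The series
$$
\bar w=\Pi w_0+\sum_{k\ge0}A^{-k-1}\Pi\epsilon_k
$$
converges, and bounding its tail gives
$$
w_t=A^t\bar w+O(\beta^t).
$$
Since $w_t\to0$, the vector $\bar w$ has no component for the eigenvalue $1$. Since $\beta<\varsigma$, it is nonzero. It follows that $\varsigma=s(\mu)$ and that $\bar w$ lies in the block of $V_\mu$.

Consequently, there are vectors $v_t\in V_\mu$ with
$$
\theta^t+\nu m^t-z=v_t+O(\beta^t),\qquad\Delta_i^t=-M_iv_t+O(\beta^t),\tag{8}
$$
where the second identity uses (6).

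The sequence $\|v_t\|/\beta^t$ is unbounded. Otherwise (8) would give $\Delta^t=O(\beta^t)$. Since $\beta>\lambda$, (1) would then give $m^t=O(\beta^t)$ and $\theta^t-z=O(\beta^t)$, contradicting $\beta<\varsigma$. Along a subsequence on which $\|v_t\|/\beta^t\to\infty$,
$$
1+R_t=\frac{\frac1N\sum_i\|M_iv_t\|^2}{\mu^2\|v_t\|^2}+o(1).\tag{9}
$$
For FedAvg, $v_t=(1-\mu)^t\bar w$. Then (9) holds along the whole sequence, and $R_t$ converges.

**Step 3: clients cannot agree on that mode.** For scalar outputs, Step 1 says that no row of $J$ lies in the span of the other rows. Thus $B$ has full column rank.

The matrices $B^\top B$ and $BB^\top=NM$ have the same nonzero eigenvalues, so $B^\top B\succeq N\mu I$. The same bound holds for each diagonal block $B_i^\top B_i$. Hence
$$
M_i^2=B_i(B_i^\top B_i)B_i^\top\succeq N\mu M_i .
$$
For $v\in V_\mu$, this gives
$$
\frac1N\sum_i\|M_iv\|^2\ge N\mu\,v^\top Mv=N\mu^2\|v\|^2 .
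$$
By (9), $\limsup_tR_t\ge N-1$.

For vector outputs, the definition of $c$ gives $M_i^2\succeq cM_i$. The quotient in (9) is then at least $c/\mu>cN$. This proves (iii). ∎

### Proof of Theorem 2

All constants below depend only on the quantities listed in the theorem. Put
$$
\mu=1-q,\qquad\varepsilon=2\sqrt K\varepsilon_\star,\qquad\varepsilon_T=\varepsilon q^T .
$$
We take $\varepsilon\le1$ small. On a run that satisfies the hypotheses, Lemma 5 gives $\|e(\theta^t)\|\le\varepsilon q^t$ for $t\le T$. This proves the first claim. It also gives $\|\theta^{t+1}-\theta^t\|=O(\varepsilon q^t)$.

**Step 1: a net for the endpoint.** Fix an $\varepsilon_T/(2L)$-net of the ball of radius $D$, independent of the data, with at most $(6LD/\varepsilon_T)^p$ points. The net point $o$ nearest to $\theta^T$ satisfies
$$
\|e(o)\|_\infty\le\tfrac32\varepsilon_T,\qquad\|\theta^t-o\|\le C_1\varepsilon q^t\quad(t\le T).\tag{10}
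$$
It also satisfies $\pi(o,\frac32\varepsilon_T)\le\pi(\theta^T,2q^T)$.

For a fixed $o$, independence of the samples shows that the first event in (10) has probability exactly $\pi(o,\frac32\varepsilon_T)^n$.

**Step 2: few starting points lead to a given endpoint.** Condition on data for which this first event holds, and on $\tilde\theta$. Start a round anywhere within $C_1\varepsilon q^t$ of $o$.

All local iterates then stay within $O(\varepsilon q^t)$ of $o$ and have residuals $O(\varepsilon q^t)$. The Hessians of $F_i$ at these iterates are within $O(\varepsilon q^t)$ of $H_i(o)$. By the chain rule,
$$
\|D\Psi-(I-M(o))\|=O(\varepsilon q^t).
$$
For small $\varepsilon$, Lemma 3 therefore applies to the symmetric matrix $A=I-M(o)$. We take $U$ to be the span of its eigenvectors with eigenvalue above $q$.

For $x\in[0,1)$, we have
$$
\min\Big\{1,\frac q{1-x}\Big\}\le q^{1-x/\mu}.
$$
For $x\le\mu$, this follows from concavity of $\log(1-x)$. For $x\ge\mu$, the right side is at least one. Multiplying over the eigenvalues of $M(o)$ and using (5) gives
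$$
\frac{q^{\dim U}}{\det A_U}\le q^{p-b/\mu}=q^{p-\alpha n}.
$$
The starting point is uniform on a ball of radius $\sigma$. By Lemma 3, the second event in (10) has conditional probability at most
$$
(3C_1\varepsilon/\sigma)^p\,q^{(p-\alpha n)T}.
$$

**Step 3: union bound.** Let $\pi_0$ be the right side of (3). If the implication fails, then (10) holds for some net point with $\pi(o,\frac32\varepsilon_T)<\pi_0$. The probability of this is at most
$$
\Big(\frac{6LD}{\varepsilon q^T}\Big)^p\pi_0^n\Big(\frac{3C_1\varepsilon}\sigma\Big)^pq^{(p-\alpha n)T}
=\Big(\frac{18LC_1D}\sigma\Big)^p\pi_0^n\,q^{-\alpha nT}.
$$
With $C=18LC_1$, this equals $\delta$. ∎

### Proof of Corollary 1

Let $Q$ be a nonzero polynomial of degree at most $k$ in a log-concave random vector. The Carbery–Wright inequality [22] states that
$$
\Pr(|Q|\le u)\le C_0k\,(u/\|Q\|_{L^2})^{1/k},
$$
where $C_0$ is an absolute constant.

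We may assume that $\mathrm{Err}(\theta^T)>0$. Taking the geometric mean over clients gives
$$
\pi(\theta^T,2q^T)\le C_0k\,\big(2q^T/\mathrm{Err}(\theta^T)\big)^{1/k}.
$$
Combining this with (3) proves the claim with $C_k=2(C_0k)^k$. ∎

### Proof of Theorem 3

**(a)** Let $\mathcal G$ be the manifold of exact points through $z_0$. For $z\in\mathcal G$, its tangent space lies in $\ker M(z)$. If $z$ is near $z_0$, continuity shows that $M(z)$ has $\dim V$ eigenvalues above some fixed $\mu_1>\mu_0$. Hence $\ker M(z)$ equals the tangent space.

Choose local state coordinates $(u,v)$ in which $\mathcal G$ is $\{v=0\}$. These states are fixed by $\Psi$, so
$$
\Psi(u,v)=\big(u+O(\|v\|),\ Q(u,v)v\big)
$$
for a continuous matrix function $Q$. By Lemma 1, $Q$ has spectral radius below one at $z_0$. In a suitable norm, it is therefore a uniform contraction nearby.

Along a run that starts close enough, $v$ decays geometrically and the total movement of $u$ is $O(\|v^0\|)$. The run stays nearby and converges linearly to a point of $\mathcal G$.

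Write $\theta^t+\nu m^t=z+w$, where $z$ is the nearest point of $\mathcal G$. Then $w\perp\ker M(z)$. Since $M_i^2\preceq M_i$,
$$
\frac1N\sum_i\|M_iw\|^2\le w^\top Mw\le\frac{\|Mw\|^2}{\mu_1},\qquad\|Mw\|\ge\mu_1\|w\| .
$$
If $w\ne0$, then (6) gives $1+R_t\le1/\mu_1+O(\|w\|)$. This is at most $1/\mu_0$ in a small enough neighborhood. If $w=0$, then $R_t=0$.

**(b)** For nonzero $v\in V$, the function $x\mapsto\langle v,\nabla_\theta f(z_0,x)\rangle$ is analytic and not identically zero. Hence $v^\top M_iv>0$ almost surely, and $\mu_\star>0$.

The matrix Chernoff inequality [23] states that independent $r\times r$ matrices $0\preceq X_i\preceq I$ satisfy
$$
\Pr\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac a2\Big)\le re^{-a/8},\qquad a=\lambda_{\min}\Big(\sum_i\mathbb EX_i\Big).
$$
Apply it to $X_i=M_i(z_0)|_V$.

**(c)** As $d\to\infty$, we have $JJ^\top\to I_n$ in probability. Thus $\eta\|H_i\|<1$ with probability tending to one. By (4), $B^\top B\to cI_n$, where $c=1-(1-\eta/b)^K$.

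For a linear model, the expansions in Lemma 5 are exact:
$$
\Delta_i^t=-B_ig_i^t,\qquad g^{t+1}=(I-B^\top B/N)g^t .
$$
For almost every start, $g^0\ne0$, and then $g^t\ne0$ for all $t$. The run converges linearly with rate $1-c/N+o(1)$. Uniformly in $t$ and in the start,
$$
1+R_t=N\,\frac{\sum_i\|B_ig_i^t\|^2}{\|Bg^t\|^2}=N+o(1).
$$

Finally, for $d>n$, the component of $\theta$ orthogonal to the inputs never changes. For almost every start, it differs from that of the target. The limit is therefore memorizing. ∎
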